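# Optimal Switching Induced by Small Time-delays: Existence of Optimal Switching Laws and Asymptotic Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal control of a nonlinear switched system with multiple state delays, in which the number, order and times of the switches are all free. Without delays, such a problem often has no solution, because the relaxed optimum slides or chatters. We show that small mode-dependent delays can restore existence and determine the dwell times. We assume that the delay-free relaxed optimum is unique, that at most two modes compete at any time, and that there is no competition at the ends of the horizon. Under explicit sign and non-degeneracy conditions, we prove that, when the delay scale $\epsilon$ is small, every optimal relaxed control is an ordinary switching law with finitely many switches. On a regular sliding arc we identify two regimes. For an attractive delay interaction, the optimal period is asymptotic to an explicit multiple of $\epsilon^{2/3}$. For a repulsive interaction through one delay, the squares of two consecutive dwell times add up asymptotically to the square of that delay. In both regimes, we compute the asymptotic number of switches and the loss, of order $\epsilon$, incurred by imitating the sliding control with arbitrarily fast switching.

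## 1 Introduction

A *switched system* is a dynamic system that follows, at each moment, one of finitely many subsystems, or *modes*. To control it, one must decide how often to switch, in which order, and when. Switched systems with time-delays serve as models of power systems, networked control systems and fed-batch fermentation; see [1] and the references there.

Much of the work on these systems concerns the last of the three decisions. Necessary conditions for the switching times are given in [2], and an algorithm for a single delay is given in [3]. Liu, Loxton and Teo [1] derive costate gradient formulae for nonlinear systems with multiple delays and parameters. Their formulation prescribes the switching sequence and a minimum duration for each subsystem. It leaves three questions open: (i) whether an optimal switching law exists once these restrictions are removed; (ii) how many switches it has; and (iii) whether faster switching is always better.

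Without delays, the answer to (i) is often negative. The infimum over all switching laws is attained by a *relaxed control*, which may mix the modes [4,5]. This control frequently has a *sliding* (or singular) arc, or switches infinitely often [6]. A finite number of switches must then be imposed from outside, for example by a penalty [7]. For delay systems, there are second-order necessary conditions for singular controls [8], tests for improving a steady state by oscillation [9], and results on the sensitivity of the optimal cost to the delay [10]. To our knowledge, none of these identifies what replaces a sliding arc that has ceased to be optimal. It is also known that a delay in a feedback relay turns sliding into oscillation [11]. That oscillation is forced, whereas our controller may switch as fast as it wishes.

The purpose of this paper is to answer questions (i)–(iii) for small delays $\epsilon\alpha_1,\dots,\epsilon\alpha_m$. We assume that the delay-free optimum is unique, and that at most two modes minimize its Hamiltonian at any time, with only one doing so at the ends of the horizon. The answers depend on coefficients $b_1,\dots,b_m$, computed from the delay-free solution, that measure how differently the two modes depend on the delayed states.

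Theorem 1 gives conditions under which every optimal relaxed control has finitely many switches. If $\sum_j b_j>0$ wherever the delay-free optimum slides or chatters, and its other ties between modes are non-resonant crossings, then no further regularity is needed. In particular, the theorem covers Fuller's phenomenon. It also covers regular sliding arcs with a single negative coefficient. Theorem 2 determines the optimal dwell times $\ell_+$ and $\ell_-$ along a regular sliding arc with sliding control $u^*$ and Legendre–Clebsch coefficient $R^*$. In the *attractive* and *repulsive* cases defined in Section 2, we have, respectively,
$$
\ell_++\ell_-\sim\left(\frac{96\sum_j b_j(\epsilon\alpha_j)^2}{R^*(1-u^{*2})^2}\right)^{1/3},
\qquad\qquad
\ell_+^2+\ell_-^2\sim(\epsilon\alpha)^2,
$$
where $\epsilon\alpha$ is the one delay on which the difference of the two modes depends. For systems with one delay, these cases cover every regular sliding arc on which $b_1$ does not vanish. Theorem 3 shows that on such arcs arbitrarily fast switching loses an explicit amount of order $\epsilon$.

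Several ideas come from elsewhere. The variations in Lemma 5 are in the spirit of Goh's condition [12] and of the index arguments in [13]. The balance that produces the exponent $2/3$ is that of Müller [14] and Alberti and Müller [15]. There the interface energy is part of the given functional, while here it is generated by the delay, as a nonlocal energy of the kind studied in [16]. The sorting procedure in Section 4.3 is a continuous, mass-preserving version of a rearrangement used by Antoniuk, Dudek and Ruciński [17, Lemma 2.2] to bound the number of monochromatic edges in a power of a path. Their bound corresponds to our minimal energy at density one half. We need all densities, together with a classification of all minimizers. We close the paper with two examples.

## 2 Problem Formulation

Consider the following system with a finite set $\mathcal I$ of modes:
$$
\dot x(t)=\sum_{i\in\mathcal I}\nu_i(t)\,f^i\big(x(t),x(t-\epsilon\alpha_1),\dots,x(t-\epsilon\alpha_m),\zeta\big),\quad t\in(0,T],\tag{1a}
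$$
$$
x(t)=\phi(t,\zeta),\quad t\le 0.\tag{1b}
$$
Here $x(t)\in\mathbb R^n$, $0=\alpha_0<\alpha_1<\dots<\alpha_m$, $\epsilon\ge0$, and the parameter vector $\zeta$ lies in a compact set $\mathcal Z$. A *relaxed control* is a measurable function $\nu$ with $\nu_i\ge0$ and $\sum_i\nu_i=1$. It is a *switching law* if, up to a null set, it selects one mode on each of finitely many intervals covering $[0,T]$. The cost is $J_\epsilon(\nu,\zeta):=\Phi(x(T),\zeta)$. Explicit time dependence and running costs can be handled by adding state variables.

**Assumption 1** *The functions $f^i$, $\Phi$ and $\phi$ are of class $C^3$, $C^2$ and $C^1$, respectively. Each $f^i$ grows at most linearly in its state arguments, uniformly on $\mathcal Z$.*

**Problem (P$_\epsilon$).** Find a relaxed control $\nu$ and a vector $\zeta\in\mathcal Z$ that minimize $J_\epsilon$.

This problem has a solution by weak* compactness. Its minimum $V_\epsilon$ is also the infimum over all switching laws, because these are weak* dense [4]. We omit $\zeta$ where possible, since all estimates are uniform on $\mathcal Z$.

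Let $\partial_j$ denote differentiation with respect to the argument $x(t-\epsilon\alpha_j)$. We write $f^i(t)$, $\partial_jf^i(t)$, and so on, for values along a trajectory. As in [1], the costate is the row vector satisfying
$$
\dot\lambda(t)=-\sum_{j=0}^m\sum_{i\in\mathcal I}(\nu_i\lambda\,\partial_jf^i)(t+\epsilon\alpha_j),\qquad \lambda(T)=\partial_x\Phi,\qquad \lambda(t)=0\ \text{ for }t>T.\tag{2}
$$
The derivative of $J_\epsilon$ in a direction $\delta\nu$ is $\int\sum_iH_i\,\delta\nu_i$, where $H_i:=\lambda f^i$. Hence an optimal control uses only modes that minimize $H_i(t)$.

**Assumption 2** *Problem (P$_0$) has a unique solution $(\nu^*,\zeta^*)$.*

A star marks quantities belonging to this solution. A time is *critical* if $\min_iH_i^*(t)$ is attained by more than one mode.

**Assumption 3** *The times $0$ and $T$ are not critical. At each critical time, the minimum is attained by exactly two modes.*

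Assumptions 1–3 are in force throughout. Near a critical time, label the two minimizing modes $+$ and $-$, and put
$$
f:=\tfrac12(f^++f^-),\qquad g:=\tfrac12(f^+-f^-),\qquad u:=\nu_+-\nu_-.
$$
Let $F(x):=f(x,\dots,x)$, $G(x):=g(x,\dots,x)$ and $[F,G]:=G'F-F'G$. Define the following functions of $(x,\lambda)$:
$$
\psi:=\lambda[F,G],\quad P:=\lambda[F,[F,G]],\quad R:=-\lambda[G,[F,G]],\quad b_j:=\lambda\,\partial_jg(x,\dots,x)\,G(x).\tag{3}
$$
Along a delay-free trajectory that uses only these two modes,
$$
\tfrac{d}{dt}(\lambda G)=\psi,\qquad \dot\psi=P-Ru.\tag{4}
$$
The *interaction kernel* at the critical time $t$ is
$$
K_t(s):=\sum_{j=1}^m b_j^*(t)\,\chi_{[-\alpha_j,\alpha_j]}(s),\tag{5}
$$
where $\chi$ denotes an indicator function.

An open interval is *pure* for a control if the control selects the same single mode almost everywhere in it. Otherwise it is *mixed*. Let $N(\nu,I)$ be the supremum of the number of disjoint mixed subintervals of $I$. At most $N(\nu,I)$ interior points of $I$ lack a pure neighbourhood. Thus, if this number is finite, then $\nu$ is a switching law on $I$ with at most $N(\nu,I)$ switches.

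We use the following terminology.

- A critical time $t$ is a *non-resonant crossing* if $\psi^*(t)\ne2\sum_je_jb_j^*(t)$ for every $e\in\{-1,0,1\}^m$. In particular, $\psi^*(t)\neq0$.
- A time is a *chattering time* if $N(\nu^*,I)=\infty$ for each of its neighbourhoods $I$. Such a time is critical.
- A *regular sliding arc* is a compact interval $A$ of positive length that is an isolated component of the set of critical times, and on which $|P^*|<R^*$. On $A$ we have $\psi^*=0$ and $u^*=P^*/R^*\in(-1,1)$, so each point of $A$ is a chattering time.
- Such an arc is *attractive* if $K_t\ge0$ and $K_t(0)>0$ for all $t\in A$.
- It is *repulsive* if $g$ depends on only one delayed state $x(t-\epsilon\alpha)$, and the corresponding coefficient $b^*$ is negative on $A$. The function $f$ may still depend on all the delayed states.

If there is a chattering time, then no switching law is optimal for Problem (P$_0$).

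## 3 Cost Variation

### 3.1 Preliminaries

Constants in $O(\cdot)$ do not depend on $\epsilon$ or on the control. Gronwall's lemma gives three facts. The state and costate are uniformly bounded and uniformly Lipschitz on $[0,T]$. They depend Lipschitz continuously on $\nu\in L^1$, in the uniform norm. Finally, they differ by $O(\epsilon)$ from the delay-free state and costate $(\bar x,\bar\lambda)$ generated by the same control.

*The functions in (3) are always evaluated along $(\bar x,\bar\lambda)$.* They are therefore uniformly Lipschitz in time, and (4) holds exactly.

Uniform statements about optimal controls will be proved along arbitrary sequences $\epsilon\to0$, passing to subsequences when needed. Let $(\nu_\epsilon,\zeta_\epsilon)$ be optimal. Since $J_\epsilon-J_0=O(\epsilon)$, Assumption 2 implies that $\nu_\epsilon\rightharpoonup\nu^*$ and $\zeta_\epsilon\to\zeta^*$. Consequently, $H_i$ and the functions in (3) converge uniformly to their starred versions.

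Fix a critical time $\bar t$. For small $\epsilon$, the control $\nu_\epsilon$ uses only the modes $\pm$ in a fixed neighbourhood of $\bar t$. We work in a smaller neighbourhood and describe the control there by $u$. The *switching function* is $\sigma:=\lambda g$. If $u$ is optimal, then $u=-\operatorname{sgn}\sigma$ wherever $\sigma\ne0$, so every mixed interval contains a zero of $\sigma$.

Put $D_ju(t):=u(t+\epsilon\alpha_j)-u(t-\epsilon\alpha_j)$.

**Lemma 1** *For every control that uses only the modes $\pm$ near $\bar t$,*
$$
\dot\sigma(t)=a(t)+\sum_{j=1}^m\big\{(\beta_j(t)\,u(t-\epsilon\alpha_j)-(\beta_ju)(t+\epsilon\alpha_j)\big\},\tag{6}
$$
*where $a=\psi+O(\epsilon)$ and $\beta_j=b_j+O(\epsilon)$ depend Lipschitz continuously on $\nu\in L^1$. Consequently,*
$$
\dot\sigma=\psi-\sum_{j=1}^mb_jD_ju+O(\epsilon),\tag{7}
$$
*and*
$$
h(t):=\sigma(t)+\sum_{j=1}^mb_j(t)\int_{t-\epsilon\alpha_j}^{t+\epsilon\alpha_j}u\qquad\text{satisfies}\qquad \dot h=\psi+O(\epsilon).\tag{8}
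$$

*Proof* Differentiate $\lambda g$ using (1) and (2). The two terms containing $u(t)$ cancel, leaving (6) with
$$
\beta_j(t)=(\lambda\partial_jg)(t)\,g(t-\epsilon\alpha_j),
$$
$$
a(t)=\sum_{j=0}^m\big\{(\lambda\partial_jg)(t)\,f(t-\epsilon\alpha_j)-(\lambda\partial_jf)(t+\epsilon\alpha_j)\,g(t)\big\}.
$$
The remaining assertions follow from the three facts above. ∎

### 3.2 Expansions of the Cost

A variation $w$ is *admissible* if $|u+w|\le1$. We call $\int w$ its *mass*.

**Lemma 2** *Let $w$ be admissible, of zero mass, and supported in an interval $I$ of length $\ell$ near $\bar t$. Fix $t_0\in I$, and put*
$$
W(t):=\int_{-\infty}^tw,\qquad K^\epsilon:=\sum_{j=1}^m b_j(t_0)\chi_{[-\epsilon\alpha_j,\epsilon\alpha_j]}.
$$
*Then $\Delta J:=J_\epsilon(u+w)-J_\epsilon(u)$ has the two expansions*
$$
\Delta J=\int\sigma w-\frac12\int(K^\epsilon*w)\,w+O\big((\ell+\epsilon)\|w\|_1^2\big),\tag{9}
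$$
$$
\Delta J=-\int\psi W+\frac{R(t_0)}2\int W^2-\int\big(K^\epsilon*(u+\tfrac12w)\big)\,w+O(\epsilon\ell^2+\ell^4).\tag{10}
$$

*Proof* A superscript $\theta$ refers to the control $u+\theta w$. We have
$$
\Delta J=\int_0^1\!\!\int\sigma^\theta w\,dt\,d\theta=-\int_0^1\!\!\int\dot\sigma^\theta W\,dt\,d\theta.
$$
By (6), on $I$,
$$
\dot\sigma^\theta-\dot\sigma=-\theta\tfrac d{dt}(K^\epsilon*w)+O(\|w\|_1)+O(\ell+\epsilon)\sum_{j,\pm}|w(t\pm\epsilon\alpha_j)|.
$$
Multiply by $-W$, use $|W|\le\|w\|_1$, and integrate by parts. This gives (9).

For (10), apply (7) to $u^\theta$. Its remainder contributes $O(\epsilon\ell^2)$, since $W=O(\ell)$. The function $(b_j^\theta-b_j(t_0))W$ is supported in $I$ and has Lipschitz constant $O(\ell)$. Transferring $D_j$ onto this function shows that replacing $b_j^\theta$ by $b_j(t_0)$ also costs $O(\epsilon\ell^2)$. Integration by parts then gives the kernel term.

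It remains to compare $\psi^\theta$ with $\psi$. The pair $(\bar x,\bar\lambda)$ changes by $O(\ell)$ everywhere. Since $w$ has zero mass, its increment across $I$ changes by only $O(\ell^2)$. By Gronwall's lemma, applied first to $\bar x$ and then to $\bar\lambda$, the pair changes by $O(\ell^2)$ outside $I$. Integrating (4) from the left end of $I$ now yields $\psi^\theta=\psi-\theta R(t_0)W+O(\ell^2)$ on $I$. This proves (10). ∎

### 3.3 Exchanges between the Two Modes

From now on, $u$ is optimal, and $L$ is a uniform bound for $|\dot\sigma|$. We first show that mass can be added or removed cheaply in mixed intervals.

**Lemma 3** *Let $I_1,\dots,I_M$ be disjoint mixed intervals, and suppose that $|\mu|/M\le\int_{I_k}(1\pm u)$ for all $k$ and both signs. Then there is an admissible variation $w$ of constant sign, supported in these intervals and having mass $\mu/M$ in each, such that $\int\sigma w\le L\mu^2/M$.*

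*Proof* It suffices to treat $M=1$ and $\mu>0$. If $\sigma\le L\mu$ throughout $I_1$, take a suitable multiple of $(1-u)\chi_{I_1}$. Otherwise, $\sigma$ passes between $0$ and $L\mu$ in $I_1$. The set $\{0<\sigma<L\mu\}\cap I_1$ then has measure at least $\mu$, and $u=-1$ on it. Take the indicator of a subset of measure $\mu$. ∎

Near a chattering time, this removes the zero-mass restriction in (9). In the next two lemmas, $K^\epsilon(s):=K_{\bar t}(s/\epsilon)$. This change of coefficients affects (9) by $o(1)\|w\|_1^2$ as the interval shrinks to $\bar t$.

**Lemma 4** *Let $\bar t$ be a chattering time, let $t_\epsilon\to\bar t$, and let $\eta,\Lambda>0$. For small $\epsilon$, every admissible $w$ supported in $[t_\epsilon-\Lambda\epsilon,t_\epsilon+\Lambda\epsilon]$ satisfies*
$$
\int\sigma w-\frac12\int(K^\epsilon*w)\,w\ge-\eta\|w\|_1^2.\tag{11}
$$

*Proof* Fix $\delta>0$ and an integer $M$. Choose $M$ intervals in $(\bar t-\delta,\bar t+\delta)$ that are mixed for $u^*$, with disjoint closures not containing $\bar t$. By weak convergence, the integrals of $1\pm u$ over them stay bounded away from zero. For small $\epsilon$, these intervals are more than $\epsilon\alpha_m$ from each other and from the support of $w$.

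Use Lemma 3 to place the total mass $-\int w$ in them. In (9), this addition has no kernel interaction with $w$, and its own linear and quadratic terms are at most $C\|w\|_1^2/M$. By optimality, the left side of (11) is at least $-C(1/M+\delta+o(1))\|w\|_1^2$. Choose $M$ large and $\delta$ small. ∎

The next lemma says that rapid switching cannot occur at two times one delay apart.

**Lemma 5** *Suppose that intervals $I_\epsilon$ of length $o(\epsilon)$ converge to $\bar t$, and that $N(u,I_\epsilon)\to\infty$. Along a subsequence, there are subintervals $I'_\epsilon$ such that $N(u,I'_\epsilon)\to\infty$ and $I'_\epsilon\pm\epsilon\alpha_j$ is pure for every $j$ with $b_j^*(\bar t)\ne0$.*

*Proof* Split $I_\epsilon$ into consecutive intervals $I_1,I_2,I_3$, on each of which $N\to\infty$. Fix $j$ with $b_j^*(\bar t)\neq0$, and suppose that $N(u,I_2+\epsilon\alpha_j)\to\infty$ along a subsequence. By Lemma 3, we can place sufficiently small masses $-(1+z)\mu$, $z\mu$ and $\mu$ in $I_1$, $I_3$ and $I_2+\epsilon\alpha_j$, respectively, with $\int\sigma w\le o(\mu^2)$. Here $z$ is any fixed real number.

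Put $k_0:=K_{\bar t}(0)$ and $k_1:=\sum_{l>j}b_l^*(\bar t)$. The kernel equals $k_0$ within $I_\epsilon$ and within its translate. It equals $k_1$ between $I_1$ and $I_2+\epsilon\alpha_j$, and $k_1+b_j^*(\bar t)$ between $I_3$ and $I_2+\epsilon\alpha_j$. Hence
$$
\frac12\int(K^\epsilon*w)\,w=\big(k_0-k_1+z\,b_j^*(\bar t)\big)\mu^2.
$$
Choose $z$ so that the bracket equals $1$. Then (9) gives $\Delta J<0$, a contradiction.

Thus $N(u,I_2+\epsilon\alpha_j)$ is bounded. Interchanging $I_1$ and $I_3$ gives the same conclusion for $I_2-\epsilon\alpha_j$. We can therefore split $I_2$ into boundedly many pieces whose relevant translates are all pure. On one of them, $N\to\infty$. ∎

## 4 Limit Patterns

### 4.1 Preliminaries

Let $\bar t$ belong to a regular sliding arc $A$, and write $K:=K_{\bar t}$. For $c\in\mathbb R$ and $v:\mathbb R\to[-1,1]$, consider the formal energy
$$
c\int v-\frac12\iint K(s-s')v(s)v(s')\,ds\,ds'.
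$$
We call $v$ a *ground state* for $c$ if no compactly supported admissible variation lowers this energy. Explicitly, with $S:=c-K*v$,
$$
\int Sw-\frac12\int(K*w)\,w\ge0\tag{12}
$$
for all such $w$. In particular, $v=-\operatorname{sgn}S$ wherever $S\neq0$.

**Lemma 6** *Let $t_\epsilon\to\bar t$, and suppose that $v_\epsilon(s):=u(t_\epsilon+\epsilon s)$ converges weak\* to $v$. If $h(t_\epsilon)/\epsilon\to c\in\mathbb R$, then $\sigma(t_\epsilon+\epsilon s)/\epsilon\to S(s)$ locally uniformly, and $v$ is a ground state for $c$. If $h(t_\epsilon)/\epsilon\to\pm\infty$, then $v\equiv\mp1$.*

*Proof* Since $\psi^*(\bar t)=0$, the convergence of $\sigma/\epsilon$ and the last assertion follow from (8). Let $w$ be admissible for $v$ and supported in $[-\Lambda,\Lambda]$. Apply Lemma 4 to the rescaling of $(v+w-v_\epsilon)\chi_{[-\Lambda,\Lambda]}$, and divide by $\epsilon^2$. These variations converge weakly to $w$, and convolution with $K$ is compact on bounded intervals. Letting $\epsilon\to0$ and then $\eta\to0$ gives (12). ∎

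### 4.2 Attractive Arcs

On an attractive arc, define
$$
\gamma(t):=\int K_t(s)|s|\,ds=\sum_jb_j^*(t)\alpha_j^2>0.
$$

**Lemma 7** *Let $A$ be attractive. For small $\epsilon$, every zero of $\sigma$ near $A$ is an isolated switch, and $h=0$ there. The least distance between two such zeros, divided by $\epsilon$, tends to infinity.*

*Proof* Let $\sigma(t_\epsilon)=0$ and $t_\epsilon\to\bar t\in A$. Then $h(t_\epsilon)=O(\epsilon)$, so Lemma 6 yields a ground state $v$ with $S(0)=0$. By symmetry, assume that $c\ge0$. Up to a constant, the energy is
$$
\mathcal E(v)=c\int(1+v)+\frac12\iint K(s-s')\big(1-v(s)v(s')\big)\,ds\,ds',
$$
and both integrands are nonnegative. Replacing $v$ by $-1$ on a long interval shows that $\mathcal E(v)<\infty$.

Since $K=K(0)>0$ on $[-\alpha_1,\alpha_1]$, the square of the mean of $v$ on $[s,s+\alpha_1]$ tends to $1$ as $s\to\pm\infty$. By continuity, this mean has limits $v_\pm\in\{-1,1\}$. Both limits are $-1$ if $c>0$. Let $\tilde v$ be the constant or signum function with the same limits. Replacing $v$ by $\tilde v$ on $[-\Lambda,\Lambda]$ and letting $\Lambda\to\infty$ gives $\mathcal E(v)\le\mathcal E(\tilde v)$.

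If $v_+=v_-$, then $\mathcal E(v)=0$ and $v\equiv v_+$. This contradicts $S(0)=0$. Thus $c=0$, and we may assume that $v_\pm=\pm1$. Since $\int(v(s+r)-v(s))\,ds=2r$ as an improper integral,
$$
\mathcal E(v)=\gamma(\bar t)+\int_0^\infty K(r)\int\big(1+v(s)\big)\big(1-v(s+r)\big)\,ds\,dr.\tag{13}
$$
As $\mathcal E(\tilde v)=\gamma(\bar t)$, the last term vanishes. This forces $v=\operatorname{sgn}(s-s_0)$. Then $S(s)=-2\int_0^{s-s_0}K$ vanishes only at $s_0$, and so $s_0=0$.

It follows that $v_\epsilon=\operatorname{sgn}s$ on $\eta\le|s|\le\Lambda$, for any fixed $\eta<\alpha_1/2$ and $\Lambda$, once $\epsilon$ is small. For $|s|\le\eta$, equation (7) then gives $\dot\sigma=-2K(0)+o(1)$. Thus $t_\epsilon$ is the only zero with $|s|\le\Lambda$, and $\sigma$ changes sign there. The integrals in (8) vanish at $t_\epsilon$, so $h(t_\epsilon)=0$. ∎

### 4.3 Repulsive Arcs

Let $A$ be repulsive, and put $b:=b^*(\bar t)<0$ and $y(s):=\frac12(1+v(\alpha s))$. Up to a positive factor and a constant, the energy becomes
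$$
E(y)=\frac12\iint_{|s-s'|\le1}y(s)y(s')\,ds\,ds'-\kappa\int y,\qquad \kappa:=1-\frac{c}{2|b|\alpha}.\tag{14}
$$
Its switching function is $S(s)=\int_{s-1}^{s+1}y-\kappa$.

If $\kappa\le0$, then the only ground state is $y\equiv0$, because deleting a nonzero part of $y$ lowers $E$. By symmetry, the only ground state for $\kappa\ge2$ is $y\equiv1$. For $0<\kappa<2$, define $p,q>0$ by
$$
p^2+q^2=1,\qquad p-q=\kappa-1.\tag{15}
$$
Then $p,q<1<p+q$. Let $y_\kappa$ be the periodic function that is alternately *on* (equal to $1$) for time $p$ and *off* (equal to $0$) for time $q$. We record two elementary properties.

*Stability of the jumps.* The switching function of $y_\kappa$ vanishes at every jump, since $p+1-q=\kappa$. On an on-interval $(0,p)$, its derivative is $\chi_{\{s>p+q-1\}}-\chi_{\{s<1-q\}}$. It is therefore negative inside that interval, and similarly positive inside the off-intervals. Moreover, if $\tau$ is a jump, then $\tau\pm1$ are not jumps and $y_\kappa(\tau+1)\ne y_\kappa(\tau-1)$.

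Suppose now that ground states for $\kappa$, or rescaled optimal controls as in Lemma 6, converge weakly to $y_\kappa$. On any bounded interval, they eventually equal $y_\kappa$ outside small neighbourhoods of its jumps. Inside each neighbourhood, their switching functions are then strictly monotone, by differentiation of $S$ or by (7). Thus they have exactly one switch, and their switching functions exactly one zero, near each jump.

*Energy of tame sequences.* Call a sequence of alternating on- and off-intervals *tame* if each has length at most $1$ and any two consecutive ones have total length at least $1$. In such a sequence, an on-interval of length $\ell$ contributes $\frac12\ell^2-\kappa\ell$ to $E$. The two on-intervals adjoining an off-interval of length $\ell'$ have interaction $\frac12(1-\ell')^2$, and there are no other interactions. Add the harmless constant density $1-q$ to $E$. By (15), an on–off pair then contributes exactly
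$$
\tfrac12(\ell-p)^2+\tfrac12(\ell'-q)^2.\tag{16}
$$

We now sort an arbitrary $y$ into a tame sequence. Let the values $e_i\in\{0,1\}$ alternate. Suppose that $t_0\le t_1\le t_0+1$, with $y=e_1$ on $(t_0,t_1)$ and $y=e_2$ on $(t_1,t_0+1)$. For $i\ge1$, define recursively
$$
C_i:=(t_{i-1}+1,\,t_i+1),\qquad t_{i+1}:=t_{i-1}+1+\int_{C_i}|y-e_i|.
$$
Let $\hat y:=e_i$ on $(t_{i-1},t_i)$. Since $t_{i-1}+1\le t_{i+1}\le t_i+1$, the lengths $\ell_i:=t_i-t_{i-1}$ form a tame sequence. On the *cell* $C_i$, the function $\hat y$ has the same integral as $y$, with the value $e_{i+1}$ placed first.

Let $y^i$ equal $\hat y$ on $(t_0,t_i+1)$ and $y$ elsewhere, and put $W(s):=\int_{t_0+1}^s(y-\hat y)$. Finally, let $\ell_i^*:=p$ if $e_i=1$, and $\ell_i^*:=q$ if $e_i=0$.

**Lemma 8** *For each $i\ge1$,*
$$
E(y^{i-1})-E(y^i)=d_i:=\int_{C_i}|W(s)|\,|y(s+1)-e_i|\,ds.\tag{17}
$$
*If $\ell_i=\ell_i^*$ and $d_i=0$ for all $i$, then either $y=\hat y$ on every cell, or $y=\hat y(\cdot-2)$ on a right half-line.*

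*Proof* Sorting $C_i$ preserves its mass. It also preserves its self-interaction, since $|C_i|\le1$. Integration by parts gives
$$
E(y^{i-1})-E(y^i)=-\int_{C_i}W(s)\big(y(s+1)-\hat y(s-1)\big)\,ds.
$$
On $C_i$ we have $\hat y(s-1)=e_i$. Moreover, $W\le0$ there if $e_i=0$, and $W\ge0$ if $e_i=1$. This proves (17).

For the second assertion, note that $|W|$ vanishes at both ends of $C_i$, is nondecreasing before $t_{i+1}$, and is nonincreasing after it. Hence $O_i:=\{s\in C_i:W(s)\ne0\}$ is either empty or an open interval containing $t_{i+1}$.

Suppose that $O_i\neq\emptyset$. Since $d_i=0$, we have $y=e_i$ near $t_{i+1}+1$. This point is the common endpoint of $C_{i+1}$ and $C_{i+2}$. It lies inside $(t_{i+2},t_{i+3})$, where $\hat y=1-e_i$. Therefore, $O_{i+1}$ reaches the right end of its cell, and $O_{i+2}$ reaches the left end of its cell. By induction, $O_k=C_k$ for all $k\ge i+2$. On these cells, $d_k=0$ means that $y(s+1)=e_k=\hat y(s-1)$. ∎

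**Proposition 1** *For $0<\kappa<2$, every ground state of (14) is a translate of $y_\kappa$.*

*Proof* Let $y$ be a ground state.

*Step 1.* Modify $y$ on a unit interval so that sorting can start. This changes the energy by a bounded amount. Compare $y$ with the function obtained by inserting $y_\kappa$ on $(t_0,t_n+1)$. Boundary interactions are bounded, so (16), (17) and minimality give, as $n\to\infty$,
$$
\sum_{i\ge1}\Big(d_i+\tfrac12(\ell_i-\ell_i^*)^2\Big)<\infty.\tag{18}
$$
Take a weak limit of the translates $y^n(t_n+\cdot)$, with $n$ of fixed parity. The sorting recursion and the numbers $d_i$ are weakly continuous. Hence the limit satisfies the hypotheses of the second part of Lemma 8, and it equals a translate of $y_\kappa$ on a right half-line.

The set of weak limits of $y(s+\cdot)$ as $s\to+\infty$ is closed and translation invariant. It therefore contains $y_\kappa$. By reflection, the same holds as $s\to-\infty$. Stability of the jumps shows that, arbitrarily far to the left, $y$ has long stretches of on- and off-intervals with lengths close to $p$ and $q$.

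*Step 2.* Start the sorting at two consecutive jumps $t_0,t_1$ in the middle of such a stretch. No modification is needed now. Minimality and (17) imply that every $d_i$ is zero and that every $y^i$ is a ground state.

The switching function of $y^n$ thus vanishes at each genuine jump $t_i$. For large $n$, this says that the adjoining on- and off-lengths satisfy
$$
\ell_{\rm on}-\ell_{\rm off}=\kappa-1.
$$
If $0<\ell_i<1$, then $\ell_{i+1}>0$ by tameness, so $t_i$ is a genuine jump. Induction now gives $\ell_{i+1}=\ell_{i-1}$ for all $i\ge2$. By (18), $\ell_i=\ell_i^*$ for every $i$.

*Step 3.* Suppose that the second alternative of Lemma 8 holds. For large $n$ with $e_{n+1}=1$, the ground state $y^n$ equals $\hat y$ before $t_n+1$ and $\hat y(\cdot-2)$ afterwards. Its lengths, beginning with an off-interval, are
$$
\dots,\ q,\ p,\ 1-p,\ 1-q,\ q,\ p,\ \dots
$$
Put $r:=p+q-1>0$. Formula (16) assigns the energy $r^2$ to the exceptional pair. The only correction is that the interaction across the off-interval of length $1-p$ is $\frac12(p^2-r^2)$ instead of $\frac12p^2$. The true contribution of the pair is therefore $\frac12r^2$.

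Replace this pair and the next $k$ periods by $k$ periods with lengths $q+\delta$ and $p+\delta$, where $2k\delta=2-p-q$. For large $k$, the new sequence is tame and contributes $k\delta^2<\frac12r^2$. This contradicts minimality.

Hence $y=\hat y$ on $(t_0,\infty)$. Since $t_0$ can be taken arbitrarily far to the left, the proof is complete. ∎

In the original variables, the ground state has mean $(p-q)/(p+q)$. By (14) and (15), this mean decreases strictly and continuously from $1$ to $-1$ as $c$ runs through $[-2|b|\alpha,2|b|\alpha]$. Let $c^*$ be the value of $c$ for which it equals $u^*(\bar t)$.

**Lemma 9** *Let $A$ be repulsive and let $t_\epsilon\to\bar t\in A$. If $\bar t$ is interior to $A$, or if $\psi(t_\epsilon)=O(\epsilon)$, then $h(t_\epsilon)/\epsilon\to c^*$.*

*Proof* By symmetry, it suffices to exclude $h(t_\epsilon)\ge(c^*+2\eta)\epsilon$ with $\eta>0$. The periods of the ground states are at most $\sqrt2\alpha$. Thus, for a large fixed $\Lambda$, all ground states with $c\ge c^*+\eta$ have means uniformly below $u^*(\bar t)$ on intervals of length $\Lambda$.

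Recall that $\dot\psi=P-Ru$ and $P^*(\bar t)=R^*(\bar t)u^*(\bar t)$. It follows that there are $\rho,\delta>0$ with the following property for small $\epsilon$:

> If $|t-\bar t|\le\delta$ and $h(t)\ge(c^*+\eta)\epsilon$, then $\psi$ increases by at least $\rho\Lambda\epsilon$ across each of $[t-\Lambda\epsilon,t]$ and $[t,t+\Lambda\epsilon]$.

Indeed, a sequence of counterexamples converging to $\bar t$ would contradict Lemma 6 and Proposition 1.

Suppose that $\psi(t_\epsilon)\ge-C\epsilon$, and move to the right in steps of length $\Lambda\epsilon$. As long as the property applies, the Lipschitz continuity of $\psi$ gives
$$
\psi(t)\ge\rho(t-t_\epsilon)-O(\epsilon).
$$
By (8), this implies $h(t)\ge h(t_\epsilon)-O(\epsilon^2)$. The property therefore continues to apply up to $\bar t+\delta$. In the limit, $\psi^*>0$ immediately to the right of $\bar t$.

In the same way, $\psi(t_\epsilon)\le C\epsilon$ implies that $\psi^*<0$ immediately to the left of $\bar t$. At least one of the two bounds holds along a subsequence, and both hold if $\psi(t_\epsilon)=O(\epsilon)$. Under either hypothesis of the lemma, this contradicts $\psi^*=0$ on $A$. ∎

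## 5 Existence of Optimal Switching Laws

We can now prove the first main result.

**Theorem 1** *Let Assumptions 1–3 hold, and let $Y\subset[0,T]$ be a compact interval. Suppose that each critical time in $Y$ is*

*(a) a non-resonant crossing; or*

*(b) a chattering time with $\sum_jb_j^*>0$; or*

*(c) a point of a repulsive regular sliding arc.*

*Then there are $C,\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every optimal relaxed control is a switching law on $Y$, with at most $C$ switches in each subinterval of length $\epsilon$. In particular, if $Y=[0,T]$, then a globally optimal switching law exists.*

*Proof* Otherwise, there are optimal controls and intervals $I_\epsilon\subset Y$ of length at most $\epsilon$ with $N(\nu_\epsilon,I_\epsilon)\to\infty$. By subdividing, we may assume that $|I_\epsilon|=o(\epsilon)$. We may also assume that $I_\epsilon$ converges to a point $\bar t$, which must be critical.

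In case (b), Lemma 3 gives variations $w$ of constant sign in $I_\epsilon$, with small nonzero mass $\mu$ and $\int\sigma w\le o(\mu^2)$. Since $\int(K^\epsilon*w)w=\mu^2\sum_jb_j^*(\bar t)$, this contradicts Lemma 4.

In the other cases, take $I'_\epsilon$ from Lemma 5. The function $\sigma$ has at least two zeros in $I'_\epsilon$. On this interval, (7) gives
$$
\dot\sigma=\psi^*(\bar t)-2\sum_je_jb_j^*(\bar t)+o(1),
$$
with constants $e_j\in\{-1,0,1\}$. In case (a), the right side is bounded away from zero and has constant sign, which is a contradiction.

In case (c), we have $\psi^*(\bar t)=0$, and only one coefficient is present. The corresponding $e_j$ must be zero. Equation (7) then reads $\dot\sigma=\psi+O(\epsilon)$ on $I'_\epsilon$. Since $\sigma$ has two zeros there and $\psi$ is Lipschitz, $\psi=O(\epsilon)$ on $I'_\epsilon$. By Lemmas 6 and 9 and Proposition 1, the rescaled controls converge to the square wave with mean $u^*(\bar t)$. Stability of the jumps shows that $\sigma$ has at most one zero in $I'_\epsilon$. This is again a contradiction. ∎

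Thus, when $Y=[0,T]$, the problem of [1] attains the relaxed minimum $V_\epsilon$ for a suitable finite sequence and sufficiently small minimum durations. Additional switches cannot lower the cost.

## 6 Dwell-time and Cost Formulae

For $t$ in a regular sliding arc, define
$$
\Pi_\epsilon(t):=
\begin{cases}
\left(\dfrac{96\,\gamma(t)\,\epsilon^2}{R^*(t)\,(1-u^*(t)^2)^2}\right)^{1/3},&\text{if the arc is attractive},\\[3mm]
\epsilon\alpha\,\sqrt{\dfrac{2}{1+u^*(t)^2}},&\text{if the arc is repulsive}.
\end{cases}\tag{19}
$$

**Theorem 2** *Let Assumptions 1–3 hold, and let $A$ be an attractive or repulsive regular sliding arc. As $\epsilon\to0$, a dwell interval of an optimal control that starts at $t$ in mode $\pm$ has length*
$$
\ell_\pm=(1+o(1))\,\frac{1\pm u^*(t)}2\,\Pi_\epsilon(t).\tag{20}
$$
*This holds uniformly over all optimal controls, and over $t$ in compact subsets of the interior of $A$. The number of switches in a sufficiently small fixed neighbourhood of $A$ is*
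$$
(1+o(1))\int_A\frac{2\,dt}{\Pi_\epsilon(t)}.\tag{21}
$$

*Proof* By Theorem 1, optimal controls are switching laws near $A$. All their switches there approach $A$ as $\epsilon\to0$.

Suppose first that $A$ is repulsive. At an interior point, Lemmas 6 and 9, Proposition 1 and stability of the jumps give $\ell_+\sim\epsilon\alpha p$ and $\ell_-\sim\epsilon\alpha q$, where
$$
p^2+q^2=1,\qquad \frac{p-q}{p+q}=u^*.
$$
This is (20). By Theorem 1, the $\delta$-neighbourhoods of the endpoints contain $O(\delta/\epsilon)$ switches. Letting $\delta\to0$ after $\epsilon\to0$ gives (21).

Now let $A$ be attractive. We prove (20) for all intervals between consecutive switches near $A$, with the coefficients evaluated at the nearest point of $A$. This also gives (21).

Every fixed subinterval of $A$ is eventually mixed. Hence the dwell intervals under consideration have length $o(1)$, and their number tends to infinity. Consider a sequence of them converging to $\bar t\in A$. Write $\bar u$, $\bar R$ and $\bar\gamma$ for the values of $u^*$, $R^*$ and $\gamma$ at $\bar t$.

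Let $(\tau,\tau+\ell)$ be such an interval, with control value $e=\pm1$. Lemma 7 gives $\epsilon=o(\ell)$, and shows that $h$ vanishes at both ends. By (8), the mean of $\psi$ over the interval is $O(\epsilon)$. Using (4), we obtain
$$
\psi(t)=\bar R(\bar u-e)(t-\tau-\ell/2)+o(\ell).
$$
Continuity of $\psi$ at a switch implies $(1-\bar u)\ell_+\sim(1+\bar u)\ell_-$. Thus any fixed number of consecutive dwell intervals have lengths $\frac12(1\pm\bar u)\omega+o(\omega)$, for a common $\omega$ with $\epsilon\ll\omega\ll1$.

Fix $k\ge2$. Let $I$ consist of $k$ consecutive periods next to or containing the given interval, starting and ending at midpoints of intervals in mode $+$. Let $Z$ be the primitive of $u-\bar u$ that vanishes at the left end of $I$. Then $\psi=-\bar RZ+o(\omega)$ on $I$. Up to $o(\omega)$, the function $Z$ is a centred sawtooth with total height $\frac12\omega(1-\bar u^2)$. Therefore,
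$$
\int_IZ^2=\frac{k\,\omega^3(1-\bar u^2)^2}{48}+o(\omega^3).
$$

Replace $u$ on $I$ by the periodic switching law with $k'=k\pm1$ periods and the same integral, again starting in the middle of mode $+$. Then $Z+W$ is the corresponding sawtooth with period $k\omega/k'$. The first two terms of (10) add up to
$$
\frac{\bar R}2\int_I\big((Z+W)^2-Z^2\big)+o(\omega^3).
$$
All switches are separated by much more than $\epsilon$. As in (13), the kernel term thus equals $(\bar\gamma+o(1))\epsilon^2$ times the change in the number of switches. The remainder in (10) is $o(\omega^3)$. Optimality gives
$$
0\le\frac{\bar R(1-\bar u^2)^2\omega^3}{96}\left(\frac{k^3}{k'^2}-k\right)+2(k'-k)\bar\gamma\epsilon^2+o(\omega^3+\epsilon^2).
$$
The two choices of $k'$ show that every limit point of $(\omega/\Pi_\epsilon(\bar t))^3$ lies between
$$
\frac{2(k-1)^2}{k(2k-1)}\qquad\text{and}\qquad\frac{2(k+1)^2}{k(2k+1)}.
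$$
Letting $k\to\infty$ proves (20). ∎

For fixed $\epsilon$, switching laws that imitate $\nu^*$ ever faster have costs tending to $J_\epsilon(\nu^*,\zeta^*)$. The next theorem measures how far this is from optimal. Define
$$
\Gamma:=
\begin{cases}
(1-u^{*2})\sum_jb_j^*\alpha_j,&\text{on an attractive arc},\\[1mm]
|b^*|\,\alpha\,\big(\sqrt2-\sqrt{1+u^{*2}}\big)^2,&\text{on a repulsive arc}.
\end{cases}
$$
In both cases, $\Gamma>0$.

**Theorem 3** *Let Assumptions 1–3 hold. Suppose that the critical times consist of finitely many non-resonant crossings and finitely many regular sliding arcs, each attractive or repulsive. Then the total number of switches of an optimal control is the sum of the quantities (21), plus $O(1)$. Furthermore,*
$$
J_\epsilon(\nu^*,\zeta^*)-V_\epsilon=\epsilon\sum_A\int_A\Gamma\,dt+o(\epsilon).\tag{22}
$$

*Proof* Near a crossing, $|\dot h|$ is bounded away from zero, while $h=O(\epsilon)$ at every switch. The switches there lie in an interval of length $O(\epsilon)$. By Theorem 1, there are $O(1)$ of them. This proves the first assertion.

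Write $F^i(x):=f^i(x,\dots,x)$. System (1) is the delay-free system with a forcing term of order $\epsilon$. For $t\ge\epsilon\alpha_m$,
$$
x(t)-x(t-\epsilon\alpha_j)=\sum_lF^l(\bar x(t))\int_{t-\epsilon\alpha_j}^t\nu_l+O(\epsilon^2).
$$
Expanding the forcing term and integrating it against $\bar\lambda$ gives, uniformly in $(\nu,\zeta)$,
$$
J_\epsilon=J_0-\epsilon Q_\epsilon+O(\epsilon^2),\tag{23}
$$
where
$$
Q_\epsilon:=\sum_{j\ge1}\sum_{i,l}\int_{\epsilon\alpha_m}^T\big(\bar\lambda\,\partial_jf^i\,F^l\big)(t)\,\nu_i(t)\,\frac1\epsilon\int_{t-\epsilon\alpha_j}^t\nu_l(s)\,ds\,dt.
$$
The coefficients here are evaluated along the delay-free trajectory.

Consider any controls and parameters converging to $(\nu^*,\zeta^*)$, the controls weakly, that use only the two competing modes on each arc. Off the arcs, $\nu^*$ takes vertex values, so the convergence is strong. On the arcs, the terms of $Q_\epsilon$ that are affine in $u$ pass to the weak limit. Hence
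$$
Q_\epsilon(\nu,\zeta)-Q_\epsilon(\nu^*,\zeta^*)=\sum_A\sum_j\int_Ab_j^*\left(\frac{u(t)}\epsilon\int_{t-\epsilon\alpha_j}^tu-\alpha_ju^{*2}\right)dt+o(1).\tag{24}
$$

Suppose that the dwell times satisfy (20). On an attractive arc, the first term in the bracket equals $\alpha_j$ outside a set of measure $o(1)$. On a repulsive arc, it has a local mean that we compute from the tame interactions. The mean of $y_\kappa(s)\int_{s-1}^sy_\kappa$ is $(1-q)/(p+q)$, so the required mean tends to
$$
\alpha\left(\frac4{p+q}-3\right)=\alpha\Big(2\sqrt{2(1+u^{*2})}-3\Big).
$$
In both cases, (24) converges to $\sum_A\int_A\Gamma$. This applies to optimal controls by Theorem 2. Since $J_0(\nu_\epsilon,\zeta_\epsilon)\ge V_0$, equation (23) gives the inequality $\le$ in (22).

For the reverse inequality, cut each arc into consecutive cells $[t,t+\Pi_\epsilon(t)]$. On each complete cell, use mode $+$ and then mode $-$, preserving the integral of $u^*$. Elsewhere use $\nu^*$, and keep $\zeta=\zeta^*$. The resulting control $\nu'$ satisfies (20).

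The primitive $W$ of this variation is supported in the arcs and is $O(\epsilon^{2/3})$. Integration by parts and Gronwall's lemma show that $(\bar x,\bar\lambda)$ changes by $O(\|W\|_\infty)$ along the segment from $\nu^*$ to $\nu'$. As $\psi^*=0$ on the arcs,
$$
J_0(\nu',\zeta^*)-V_0=-\int_0^1\!\!\int\psi^\theta W\,dt\,d\theta=O(\epsilon^{4/3}).
$$
Applying (23) and (24) to $\nu'$ completes the proof. ∎

The control $\nu'$ is built from the delay-free solution alone, and it is optimal up to $o(\epsilon)$. It provides a natural switching sequence and initial guess for the gradient method of [1].

## 7 Examples

In both examples, $u=\pm1$ labels the two modes and $m=\alpha_1=1$. The states are bounded, so the growth condition can be met by a cutoff.

### 7.1 Example 1

Consider
$$
\dot x_1=u,\qquad \dot x_2=\tfrac12x_1^2+b\,u\,\big(x_1(t-\epsilon)-x_1(t)\big),
$$
with $x=(1,0)$ for $t\le0$, $T=4$ and $\Phi=x_2-\frac12x_1$. The delay-free cost is strictly convex. Its minimizer equals $-1$, $0$ and $1$ on $[0,1]$, $[1,3]$ and $[3,4]$, respectively. Indeed, the corresponding switching function equals $\frac12(1-t)^2$, $0$ and $-\frac12(t-3)^2$ on these intervals.

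Thus $[1,3]$ is a regular sliding arc, with $P^*=0$, $R^*=1$ and $b_1^*=b$. If $b\epsilon=0$, then no optimal switching law exists. If $b\ne0$ and $\epsilon>0$ is small, then every optimal control is a switching law. Table 1 lists the asymptotics given by Theorems 2 and 3.

**Table 1** Asymptotics for Example 1.

| | Dwell time | Number of switches | Loss from sliding |
|---|---|---|---|
| $b>0$ | $(12b\epsilon^2)^{1/3}$ | $2(12b\epsilon^2)^{-1/3}$ | $2b\epsilon$ |
| $b<0$ | $\epsilon/\sqrt2$ | $2\sqrt2/\epsilon$ | $2(\sqrt2-1)^2\lvert b\rvert\epsilon$ |

### 7.2 Example 2

Consider the following delayed version of Fuller's problem:
$$
\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_1^2+b\,u\,\big(x_2(t-\epsilon)-x_2(t)\big).
$$
For $\epsilon=0$, take the extremal of [6] that chatters into $x_1=x_2=0$, rests there, and leaves along a time-reversed chattering trajectory. Choose the ends of the horizon where its switching function is nonzero. Let $\phi$ be its initial state, and put $\Phi=x_3+\lambda_1^*(T)x_1+\lambda_2^*(T)x_2$. By strict convexity, this extremal is the unique delay-free optimum.

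The closed rest interval consists of chattering times. The other zeros of the switching function are simple, and there are countably many of them. Since $b_1^*=b$, Theorem 1 applies on $[0,T]$ for all but countably many $b>0$. For these $b$, every sufficiently small positive delay removes both the singular arc and the two infinite sequences of switches.

## 8 Conclusions

We have shown that, under Assumptions 1–3 and the conditions of Theorem 1, small time-delays make the relaxation of a switched control problem exact: every optimal control has finitely many switches, although switching is free. On attractive and repulsive regular sliding arcs, we determined the dwell times, the number of switches and the gain over sliding to leading order.

Several cases remain open. We have not treated terminal constraints, three or more competing modes, or sliding arcs on which $K_t(0)$ vanishes or is negative with several delays in $g$. The results also say nothing about sliding when the delayed terms are identical in the two modes, as in the fed-batch model of [1], since every $b_j$ is then zero. Finally, our compactness arguments do not give an explicit value of $\epsilon_0$.

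## References

1. Liu, C., Loxton, R., Teo, K.L.: Optimal control of nonlinear switched systems with multiple time-delays. Manuscript
2. Verriest, E.I.: Optimal control for switched point delay systems with refractory period. In: Proceedings of the 16th IFAC World Congress, Prague (2005)
3. Wu, C.Z., Teo, K.L., Li, R., Zhao, Y.: Optimal control of switched systems with time delay. Appl. Math. Lett. **19**, 1062–1067 (2006)
4. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
5. Bengea, S.C., DeCarlo, R.A.: Optimal control of switching systems. Automatica **41**, 11–27 (2005)
6. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)
7. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation controls. arXiv:1303.5796
8. Gasanov, K.K., Usifov, B.M.: On optimality of singular controls in systems with delay. Autom. Remote Control **41**, 1485–1490 (1981)
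9. Colonius, F.: Optimal Periodic Control. Lecture Notes in Mathematics 1313. Springer, Berlin (1988)
10. Clarke, F.H., Wolenski, P.R.: The sensitivity of optimal control problems to time delay. SIAM J. Control Optim. **29**, 1176–1215 (1991)
11. Simpson, D.J.W.: On resolving singularities of piecewise-smooth discontinuous vector fields via small perturbations. arXiv:1304.4317
12. Goh, B.S.: Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control **4**, 716–731 (1966)
13. Agrachev, A.A., Gamkrelidze, R.V.: Symplectic geometry for optimal control. In: Sussmann, H.J. (ed.) Nonlinear Controllability and Optimal Control. Dekker, New York (1990)
14. Müller, S.: Singular perturbations as a selection criterion for periodic minimizing sequences. Calc. Var. Partial Differ. Equ. **1**, 169–204 (1993)
15. Alberti, G., Müller, S.: A new approach to variational problems with multiple scales. Commun. Pure Appl. Math. **54**, 761–825 (2001)
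16. Alberti, G., Bellettini, G.: A nonlocal anisotropic model for phase transitions. Part I: the optimal profile problem. Math. Ann. **310**, 527–560 (1998)
17. Antoniuk, S., Dudek, A., Ruciński, A.: Powers of Hamiltonian cycles in randomly augmented Dirac graphs – the complete collection. arXiv:2204.10738
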